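# Confounded Observational Data Can Shrink a Randomized Trial Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data with unrestricted hidden confounding do not identify a causal effect, and it is unclear how many randomized samples they can replace. We answer this question for the joint interventional distribution of $N$ outcomes that form a sparse, positive Bayesian network with known order and unknown graph. Treatment assignment may depend arbitrarily on the potential outcomes. We show that the elementary bound between observational and interventional distributions, together with a small trial, confines the causal effect to a short list of candidates. We study three settings. First, for binary outcomes with at most $\Delta$ children each, the minimax squared Hellinger risk from $n_I$ interventional and $n_O$ observational samples has order
$$\min\left\{1,\ \frac{N\log N}{n_I},\ \frac{\Delta\log N}{n_I}+\sqrt{\frac{\log N}{n_I}}+\frac1{\log\big(e+n_O/(N\log N)\big)}\right\}.$$
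At fixed accuracy and bounded degree, confounded data therefore lower the required trial size from $N\log N$ to $\log N$. Second, for a known graph, a logarithmic trial suffices for a polynomial-time estimator. Third, the logarithmic trial size persists for continuous outcomes with nonlinear, non-Gaussian mechanisms, and for continuous treatments.

**Keywords:** latent confounding, data fusion, randomized trials, Bayesian networks, minimax rates

## 1 Notation

Each outcome takes values in a standard measurable space $\mathcal Y$ with a reference probability measure $\mu$, which is uniform if $\mathcal Y$ is finite or $[0,1]$. We identify distributions with their densities, and unmarked integrals are with respect to $\mu$ or $\mu^N$. We write $y_{<i}=(y_1,\dots,y_{i-1})$, $H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$, $\mathrm{KL}$ for relative entropy, $I$ for mutual information, and $|\cdot|$ for the Euclidean norm of an array. Throughout, $N\ge3$.

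Constants $c,C>0$ may change between lines. They depend only on the parameters $d,\delta,\alpha$ of Section 4.1 and, where relevant, on $|\mathcal Y|$ or a Lipschitz constant. The symbol $\asymp$ means equality up to such constants.

## 2 Introduction

This paper determines how much smaller a randomized controlled trial (RCT) with many outcomes can be when arbitrarily confounded observational data are available.

The question comes from Ilse, Forré, Welling and Mooij (2021). Their causal reduction replaces all latent confounders by a copy of the treatment. For a discrete treatment it gives the bound $p(x,y)\le p(y\mid\mathrm{do}(x))$, which they impose on the likelihood. They find a factor-two saving when the observational population is untreated, and savings of a similar size in simulations. They leave open how much more is possible, and propose high-dimensional outcomes as a direction.

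We show that in high dimensions the saving is exponential, even when the treatment groups are balanced. Every candidate for the interventional distribution must lie above the same observed measure. Few sparse networks can do this while being similar in each mechanism and far apart overall. A logarithmic trial first locates each mechanism roughly. The observational data then leave a short list, from which a second logarithmic trial selects.

Section 4 develops this argument. Section 5 gives the minimax rate for binary outcomes, sharp simultaneously in the dimension, the out-degree and both sample sizes. Consistent estimation turns out to be possible exactly when
$$n_I\gg\Delta\log N\qquad\text{and}\qquad n_I+n_O\gg N\log N.$$
Thus the size of the network determines the total sample size, while its largest hub determines how many samples must be randomized.

Next, Section 6 gives a polynomial-time estimator for known graphs. Last, Section 7 treats nonparametric mechanisms and continuous treatments. All proofs are in the appendix.

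## 3 Related work

Earlier work falls into three groups: (i) combining trials with observational studies, (ii) learning from selected samples, and (iii) learning networks from unbiased samples.

In the first group, Kallus et al. (2018) assume a parametric confounding bias. Chen et al. (2021) study minimax rates for a scalar effect, where improvements require a small bias. The bound we use goes back to Manski (1990). Zhang and Bareinboim (2017) use it to discard arms in bandit problems, and Ilse et al. (2021) use it for estimation.

In the second group, arbitrary unknown truncation makes estimation impossible (Daskalakis et al., 2018). Positive results restrict the truncation set (Kontonis et al., 2019) or the propensity scores (Cai et al., 2025). Our observational model is the extreme case $\epsilon=1$ of the realisable contamination model of Ma et al. (2024). For $\epsilon<1$ they obtain a $1/\log n$ rate for Gaussian means, and the last term of our rate is of this type. Diakonikolas et al. (2026) and Verchand et al. (2026) study the computational side of that problem. Selecting from a list with a few trusted samples is the semi-verified approach of Charikar et al. (2017), whose untrusted data contain added outliers.

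In the third group, the sample complexity is nearly linear in $N$, and $N\log N$ samples are necessary already for trees (Canonne et al., 2017; Bhattacharyya et al., 2021). We show that almost all of these samples may be confounded.

Our list theorem resembles Sudakov minoration. Information-theoretic proofs of such inequalities for Gaussian processes appear in Pathak and Zhivotovskiy (2026) and Zadik (2026). Our coupling uses the linear tilts of stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Section 6 borrows spectral dimension reduction from Diakonikolas et al. (2021) and the energy-increment argument from regularity lemmas (Lovász and Szegedy, 2007).

## 4 Short lists from causal reductions

### 4.1 The model

Consider a causal model $p(z)p(x\mid z)p(y\mid x,z)$ with an arbitrary latent confounder $Z$, a discrete treatment $X$ with at least two values, and an outcome $Y\in\mathcal Y^N$. Fix $\alpha\in(0,1/4]$ and a treatment value $x$ with $p(x)\ge\alpha$. We make no other assumption on assignment. In particular, $p(x\mid z)$ may vanish.

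We observe $n_O$ independent copies of $(X,Y)$ and, independently, $n_I$ independent samples from the target $P:=p(\cdot\mid\mathrm{do}(x))$. Put $q(E):=p(X=x,Y\in E)$. The causal reduction gives $P=q+\sum_{w\ne x}p(w)p(\cdot\mid x,w)$, so
$$q\le P,\qquad \int q\ge\alpha. \tag{1}$$

Conversely, every pair satisfying (1) occurs. Draw $Z\sim P$, and assign $x$ with probability $q(Z)/P(Z)$ and another value $x'$ otherwise. Let $Y=Z$ under $x$, and let $Y$ be an independent draw from $\mu^N$ under $x'$. The observational distribution of this model depends only on $q$.

Our structural assumption concerns $P$ alone. Fix $d\ge2$ and $\delta\in(0,1/2]$, and let $1\le\Delta\le N$. The class $\mathcal P$ of *networks* consists of the densities $P(y)=\prod_i k_i(y_i\mid y_{<i})$ such that:

- $\delta\le k_i\le1/\delta$;
- $k_i$ depends on $y_{<i}$ only through a set $\mathrm{pa}(i)$ of at most $d$ coordinates;
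- each coordinate belongs to at most $\Delta$ parent sets.

For two networks define
$$D_i(y)=\int(k_i-k_i')^2(u\mid y_{<i})\,\mu(du),\qquad D=\sum_iD_i,\qquad \rho^2(P,P')=\int D,$$
and $\|P-P'\|_\infty=\max_i\sup|k_i-k_i'|$. Under a network, any $r$ coordinates have joint density between $\delta^r$ and $\delta^{-r}$. The chain rule therefore gives
$$H^2(P,P')\le \mathrm{KL}(P\|P')\le\delta^{-1}\mathbb E_PD\le\delta^{-2d-1}\rho^2(P,P'). \tag{2}$$

### 4.2 Overlapping networks

Knowing each mechanism to accuracy $\tau$ only gives $\rho^2\le N\tau^2$. The next theorem replaces this factor $N$ by a choice from a short list.

**Theorem 4.1 (Short lists).** *There is a constant $C_*\ge1$ with the following property. Let $t\in(0,1]$ and $m=\lceil e^{C_*/t}\rceil$. Let $\mathcal S\subset\mathcal P$ be finite with $\|\cdot\|_\infty$-diameter at most $\tau$, and suppose that*
$$\int\min_{j\le m}P_j\ge\alpha/2\qquad\text{for all }P_1,\dots,P_m\in\mathcal S, \tag{3}$$
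*with repetitions allowed. In each case below there is $\mathcal L\subset\mathcal S$ such that every member of $\mathcal S$ has $\rho^2\le Ct$ to some member of $\mathcal L$.*

*(a) If $\tau=t/\sqrt\Delta$, one can take $\log|\mathcal L|\le C/t$.*

*(b) If $\mathcal Y$ is finite and $\tau=\min\{t,\sqrt{t/\Delta}\}$, one can take $\log|\mathcal L|\le C(\log N)/t$.*

All networks above a given $q$ satisfy (3), and a finite sample suffices to enforce this condition. The proof rests on the following coupling, in which $D^{jl}$ denotes $D$ for the pair $(P_j,P_l)$.

**Lemma 4.2 (Coupling).** *Let $(P_j)$ be finitely many networks with $\|\cdot\|_\infty$-diameter at most $\tau$, and let $0<\lambda\le\delta/(4\tau)$. Let $Q$ be a probability density, bounded above and away from zero, with*
$$\int Q\,(Q/P_j)^{2\lambda}\le e^{2\lambda K}\qquad\text{for all }j. \tag{4}$$
*For every prior $\pi$ and $r\ge1$, one can couple $J\sim\pi$ with an i.i.d. sample $Y^1,\dots,Y^r$ from $Q$ so that*
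$$I(J;Y^1,\dots,Y^r)\le2r\lambda K,\qquad \mathbb E\,D^{JJ'}(Y^s)\le CK(\lambda^{-1}+\tau^2)\quad(s\le r).$$
*Here $J'$ is a conditionally independent copy of $J$ given the sample, and $C$ depends only on $\delta$.*

The sample reveals little about $J$, yet it nearly determines all $N$ mechanisms of $P_J$ at the sampled points. A large, well-separated family cannot have both properties.

### 4.3 The estimator

Let $\mathcal C\subset\mathcal P$ be a model class containing $P$. Take $t,\tau,m$ as in either case of Theorem 4.1, and put $\eta=\alpha/(6m)$. Let $\mathcal N\subset\mathcal C$ be a finite $(\eta/N)$-net for $\|\cdot\|_\infty$.

Each tuple $(P_1,\dots,P_m)\in\mathcal N^m$ partitions $\mathcal Y^N$ into *test sets* $E_1,\dots,E_m$, according to the first index minimizing $P_j(y)$. Let $\hat q(E)$ be the fraction of observational samples with $X=x$ and $Y\in E$.

1. Compute a pilot estimate $\tilde P$ from half of the trial.
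2. Let $\mathcal S$ consist of all $P'\in\mathcal N$ with $\|P'-\tilde P\|_\infty\le\tau/2$ and $\hat q(E)\le P'(E)+2\eta$ for every test set $E$.
3. Take a smallest $\mathcal L\subset\mathcal S$ that covers $\mathcal S$ at the radius in Theorem 4.1. Return the member $\hat P$ of $\mathcal L$ with the largest likelihood on the other half of the trial. If $\mathcal S$ is empty, return $\tilde P$.

**Proposition 4.3.** *Suppose that $\|\tilde P-P\|_\infty\le\tau/4$ with probability at least $1-t$. If $n_I\ge t^{-2}\log N$ and $n_O\ge Cm^3\log(2|\mathcal N|)$, then $\mathbb E H^2(P,\hat P)\le Ct$.*

## 5 Minimax estimation in the discrete case

### 5.1 The minimax rate

Let $\mathcal R=\inf_{\hat P}\sup\mathbb EH^2(P,\hat P)$. The supremum is over all causal models with $P\in\mathcal P$ and $p(x)\ge\alpha$.

**Theorem 5.1.** *For binary outcomes and all $N\ge2^{16}$, $1\le\Delta\le N$, $n_I\ge1$ and $n_O\ge0$,*
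$$\mathcal R\asymp\min\left\{1,\ \frac{N\log N}{n_I},\ \frac{\Delta\log N}{n_I}+\sqrt{\frac{\log N}{n_I}}+\frac1{\log\big(e+n_O/(N\log N)\big)}\right\}.$$
*The upper bound holds for every finite $\mathcal Y$. In particular, for binary outcomes, $\mathcal R\to0$ along a sequence of problems if and only if $n_I/(\Delta\log N)\to\infty$ and $(n_I+n_O)/(N\log N)\to\infty$.*

### 5.2 Abundant observational data

For a small target risk $t$, a trial alone needs order $t^{-1}N\log N$ samples. With enough observational data, the necessary and sufficient trial size has order
$$\min\{N/t,\ \Delta/t+1/t^2\}\log N.$$
It suffices that $n_O\ge e^{C/t}N\log N$. When the trial alone is too small, the exponential dependence on $1/t$ is unavoidable.

Each of the three summands in Theorem 5.1 comes from a different kind of confounding. Assignment can hide one state of a hub, and with it the behaviour of $\Delta$ children. It can completely hide about $1/\gamma$ edges of strength $\gamma$. Finally, it can hide many weak edges everywhere except in a rare tail.

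## 6 Efficient estimation in the case of a known graph

The estimator of Section 4.3 searches an exponentially large net. For a known graph, low-order observational moments give a list directly. We use them to compute a reference network and a subspace of bounded dimension that approximately contains the error of this network.

**Theorem 6.1.** *Let the outcomes be binary and the graph known, and fix $\Delta$ and $t\in(0,1]$. There is a constant $C_t$, independent of $N$ and of the graph, and an estimator with $\mathbb EH^2(P,\hat P)\le Ct$ that uses $\lceil C_t\log N\rceil$ interventional and $\lceil N^{C_t}\rceil$ observational samples. It needs polynomially many arithmetic operations and a bounded number of eigendecompositions of matrices of order $O(N)$.*

Knowing the graph does not by itself give this saving. By the standard Assouad bound, a trial alone needs order $N$ samples even for independent outcomes.

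## 7 The nonlinear, non-Gaussian case

Theorem 4.1(a) places no parametric restriction on the mechanisms. Smoothness is needed only to construct the pilot and the net.

**Theorem 7.1.** *Let $\mathcal Y=[0,1]$, let the graph be unknown, and let every $k_i$ be $L$-Lipschitz in its arguments for the maximum norm. For $t\in(0,1]$, there is an estimator with $\mathbb EH^2(P,\hat P)\le Ct$ whenever*
$$n_I\ge C(\Delta/t^2)^{2d+2}\log(N/t),\qquad n_O\ge e^{C/t}N^{d+2}.$$

We have not optimized these exponents. The result extends to a real-valued treatment whose assignment density is bounded.

**Corollary 7.2.** *Let $X$ be real-valued. In place of $p(x)\ge\alpha$, suppose that for a known $\Lambda>0$, all $x'\in[x,x+1/\Lambda]$ and all $z$,*
$$p(x'\mid z)\le\Lambda,\qquad p(x')\ge\alpha\Lambda,\qquad \mathrm{TV}\big(p(\cdot\mid\mathrm{do}(x')),P\big)\le\Lambda|x'-x|.$$
*Then Theorem 7.1 and the upper bound of Theorem 5.1 remain true.*

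## 8 Conclusion

For networks of bounded degree, arbitrarily confounded data can replace all but logarithmically many randomized samples at any fixed accuracy. For binary outcomes we determined the full trade-off, including the loss of this benefit as hubs grow.

These results concern the joint distribution of many outcomes in a correctly specified, positive network. They do not imply a comparable saving for a single average effect, and they do not explain the scalar simulations of Ilse et al. Open problems include (i) an unknown variable order, (ii) polynomial-time estimation for unknown graphs, and (iii) sharp nonparametric rates.

## Appendix A. Proofs

Put $\kappa=\delta^{2d}/2$. We use Fano's inequality in this form: if $J$ is uniform on $M$ points and $J'$ is a randomized function of the data, then $\Pr(J'=J)\le(I(J;\text{data})+\log2)/\log M$.

### A.1 A consequence of positivity

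**Lemma A.1.** *Let $F=\sum_iF_i$, where $0\le F_i\le\tau^2$, each $F_i$ depends on a set $A_i$ of at most $2d$ coordinates, and each coordinate lies in at most $2\Delta$ of these sets. For $P\in\mathcal P$ and $0\le s\le1/(2\Delta\tau^2)$,*
$$\mathbb E_Pe^{-sF}\le e^{-\kappa s\int F}. \tag{5}$$
*If $Q\le P/a$ is a probability density, then*
$$\mathbb E_QF\ge\kappa\int F-2\Delta\tau^2\log(1/a). \tag{6}$$

*Proof.* Take independent $B_j\sim\mathrm{Bernoulli}(\delta)$ and $U_j\sim\mu$. Generate $Y\sim P$ by setting $Y_j=U_j$ if $B_j=1$, and otherwise drawing $Y_j$ from $(k_j-\delta)/(1-\delta)$. Then
$$F_i(Y)\ge Z_i:=F_i(U)\prod_{j\in A_i}B_j,\qquad \mathbb EZ_i\ge\delta^{2d}\int F_i.$$
Finner's (1992) inequality states that $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^R)^{1/R}$ for nonnegative functions of independent variables, if each variable enters at most $R$ functions. Apply it with $f_i=e^{-sZ_i}$ and $R=2\Delta$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we get $\mathbb Ee^{-s\sum Z_i}\le e^{-s\sum\mathbb EZ_i/2}$, which proves (5).

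For (6), use $e^{-s\mathbb E_QF}\le a^{-1}\mathbb E_Pe^{-sF}$ with the largest allowed $s$. ∎

The lemma applies to $F=D$ for any two networks at $\|\cdot\|_\infty$-distance at most $\tau$.

### A.2 Proof of Lemma 4.2

**Construction.** First let $r=1$. Write $q_i$ for the conditional density of $Y_i$ given $Y_{<i}$ under $Q$, and $k_{j,i}$ for the mechanisms of $P_j$. Draw $J\sim\pi$ and generate $Y$ coordinate by coordinate. At step $i$, let $w$ be the posterior of $J$ given $Y_{<i}$. Suppressing $i$ and $Y_{<i}$, define
$$g_{jl}=\log\frac{k_j}{k_l}-\int q_i\log\frac{k_j}{k_l},\qquad e_j=\sum_lw_lg_{jl}.$$
Then $|g_{jl}|,|e_j|\le2\tau/\delta$, $\ g_{jl}=e_j-e_l$, and
$$\int q_ie_j=0,\qquad \sum_jw_je_j=0. \tag{7}$$
Given $J=j$, draw $Y_i$ from $q_i(1-\lambda e_j)$. This is a density because $|\lambda e_j|\le1/2$. Its average over $w$ is $q_i$, so $Y\sim Q$.

**Information.** Put $V=\sum_i\mathbb E\sum_jw_j\int q_ie_j^2$. The chain rule and $\mathrm{KL}\le\chi^2$ give $I(J;Y)\le\lambda^2V$.

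The function $\log(q_i/k_j)$ equals $-e_j$, plus a function not depending on $j$, plus a constant depending on $j$. Hence, by (7),
$$\sum_jw_j\int q_i(1-\lambda e_j)\log\frac{q_i}{k_j}=\sum_jw_j\mathrm{KL}(q_i\|k_j)+\lambda\sum_jw_j\int q_ie_j^2.$$
Taking expectations and summing over $i$ gives $\mathbb E\log(Q/P_J)(Y)\ge\lambda V$.

On the other hand, the variational formula for relative entropy, with reference law $\pi\otimes Q$, and (4) give
$$2\lambda\,\mathbb E\log(Q/P_J)(Y)\le I(J;Y)+2\lambda K.$$
Thus $2\lambda^2V\le\lambda^2V+2\lambda K$. It follows that $V\le2K/\lambda$ and $I(J;Y)\le2\lambda K$.

**Distance.** We have $(k_j-k_l)\log(k_j/k_l)\ge\delta(k_j-k_l)^2$ and $\int(k_j-k_l)=0$. Hence $\delta D_i^{jl}\le\int(k_j-k_l)g_{jl}$, and Cauchy–Schwarz gives $\delta^2D_i^{jl}\le\int g_{jl}^2$. Since $\delta\le k_1\le2q_i+2(\sqrt{k_1}-\sqrt{q_i})^2$,
$$\delta^3D_i^{jl}\le2\int q_i(e_j-e_l)^2+8\tau^2\delta^{-2}H^2(q_i,k_{1,i}).$$
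By (4) and Jensen's inequality, $\sum_i\mathbb EH^2(q_i,k_{1,i})\le\mathrm{KL}(Q\|P_1)\le K$. Therefore
$$\sum_i\mathbb E\sum_{j,l}w_jw_lD_i^{jl}\le CK(\lambda^{-1}+\tau^2).$$
The $i$th summand equals $2\int\mathbb E\operatorname{Var}\big(k_{J,i}(u\mid Y_{<i})\,\big|\,Y_{<i}\big)\mu(du)$. Conditioning on all of $Y$ can only decrease this expected variance, and turns the summand into $\mathbb ED_i^{JJ'}(Y)$.

**Several samples.** Repeat the construction, using the current posterior as the prior in each round. Each $Y^s$ has law $Q$ given the earlier rounds. The information bounds add by the chain rule, and conditioning on later rounds again decreases the expected variances. ∎

### A.3 Proof of Theorem 4.1

**Part (a).** Suppose that $P_1,\dots,P_m\in\mathcal S$ have pairwise $\rho^2>C_1t$. Let $Q$ be the normalization of $\min_jP_j$. By (3), $Q\le(2/\alpha)P_j$ for all $j$.

Apply Lemma 4.2 with the uniform prior, $r=1$, $K=\log(2/\alpha)$ and $\lambda=\delta/(4t)$. It gives $\mathbb ED^{JJ'}(Y)\le Ct$. For large $C_*$, Fano's inequality gives $\Pr(J=J')\le1/4$.

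By (5) with $s=1/(2t^2)$ and Markov's inequality,
$$Q\big(D^{jl}\le\kappa C_1t/2\text{ for some }j\ne l\big)\le m^2(2/\alpha)e^{-\kappa C_1/(4t)}\le1/4,$$
if $C_1$ is large relative to $C_*$. Hence $\mathbb ED^{JJ'}(Y)\ge\kappa C_1t/4$, a contradiction for large $C_1$. So a maximal separated subset has fewer than $m$ elements, and it is the required list.

**Part (b).** Here $\tau\le t$ and $\Delta\tau^2\le t$.

*Diameter.* For two members of $\mathcal S$, let $Q$ be their normalized minimum. Its relative entropy to each is at most $\log(2/\alpha)$. Since $D_i\le C\{H^2(q_i,k_i)+H^2(q_i,k_i')\}$, the chain rule gives $\mathbb E_QD\le C$. By (6), the squared $\rho$-diameter of $\mathcal S$ is at most a constant $C_0$.

*Local claim.* We show that, for a suitable $C_3$, if $C_3t\le u\le C_0$ and all distinct members of $\mathcal T\subset\mathcal S$ satisfy $u<\rho^2\le16u$, then
$$\log|\mathcal T|\le C(\log N)/u. \tag{8}$$
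Put $K=\log(8/\alpha)$ and $\lambda=C_2/u$. We choose $C_2\ge C_0$, then $C_3$, and then $C_*$ sufficiently large. In particular, $1\le\lambda\le\delta/(4\tau)$.

Start with $f=P_1\in\mathcal T$. While some $P_j\in\mathcal T$ has $\int(f-P_j)_+>1/m$, replace $f$ by $\min(f,P_j)$. Each replacement removes more than $1/m$ of the mass, so the final $f$ is a minimum of at most $m$ members. By (3), $a:=\int f\ge\alpha/2$. Put $Q=f/a\le P_1/a$. On $\{f>2P_j\}$ we have $f\le2(f-P_j)$, so this set has $Q$-probability at most $2/(ma)$.

To verify (4), write $k_{1,i}=k_{j,i}(1+v)$, where $|v|\le1/(4\lambda)$ and $\int k_{j,i}v=0$. Taylor's theorem gives $\int k_{j,i}(1+v)^{1+4\lambda}\le1+C\lambda^2D_i^{1j}$. Since $\max_yD_i\le|\mathcal Y|^{2d}\int D_i$, iterated conditioning yields
$$\mathbb E_{P_1}(P_1/P_j)^{4\lambda}\le e^{C\lambda^2u}.$$
Split the integral in (4) at $\{f>2P_j\}$ and use Cauchy–Schwarz on that set:
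$$\int Q(Q/P_j)^{2\lambda}\le(2/a)^{2\lambda}+a^{-2\lambda}\left(\frac{2e^{C\lambda^2u}}{ma^2}\right)^{1/2}\le e^{2\lambda K}.$$
The last step holds for large $C_*$, because $\lambda^2u\le C_2^2/(C_3t)$.

Apply Lemma 4.2 with the uniform prior on $\mathcal T$ and $r=\lceil C\log N\rceil$. By Hoeffding's inequality, with probability at least $3/4$, the empirical frequency of every configuration of at most $2d$ coordinates is within $\kappa|\mathcal Y|^{-2d}/2$ of its $Q$-probability. On this event, (6) gives for all $j\ne l$
$$\frac1r\sum_sD^{jl}(Y^s)\ge\mathbb E_QD^{jl}-\frac\kappa2\rho^2(P_j,P_l)\ge\frac{\kappa u}2-2t\log\frac2\alpha\ge\frac{\kappa u}4.$$
If $\log|\mathcal T|\ge4(2r\lambda K+\log2)$, then $\Pr(J=J')\le1/4$. Lemma 4.2 would then give
$$\kappa u/8\le CK(u/C_2+t^2),$$
which is false for large $C_2$ and $C_3$. This proves (8).

*Covering.* By (8), the part of $\mathcal S$ in a ball of radius $2\sqrt u$ is covered by $N^{C/u}$ balls of radius $\sqrt u$ centred in $\mathcal S$. Apply this successively for $u=C_0/4,\ C_0/16,\dots$, as long as $u\ge C_3t$. The exponents form a geometric series with sum at most $C/t$, and the final squared radius is at most $4C_3t$. ∎

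### A.4 Proof of Proposition 4.3

There are at most $m|\mathcal N|^m$ test sets. By Hoeffding's inequality and (1), with probability at least $1-t$,
$$\hat q(\mathcal Y^N)\ge\alpha-\eta,\qquad \hat q(E)\le P(E)+\eta\quad\text{for every test set }E. \tag{9}$$
Condition on this event and on the accuracy of the pilot. Their failure contributes at most $4t$ to the risk.

Let $P^\circ\in\mathcal N$ be within $\eta/N$ of $P$. Coupling coordinate by coordinate gives $\mathrm{TV}(P,P^\circ)\le\eta$. Also $\eta/N\le\tau/4$ and $\rho^2(P,P^\circ)\le t$. Hence $P^\circ\in\mathcal S$. For any $P_1,\dots,P_m\in\mathcal S$,
$$\alpha-\eta\le\sum_j\hat q(E_j)\le\int\min_jP_j+2m\eta,$$
so (3) holds. By Theorem 4.1 and (2), $\log|\mathcal L|\le C(\log N)/t$, and some $P'\in\mathcal L$ has $\mathrm{KL}(P\|P')\le Ct$.

We finish with a standard likelihood argument (cf. Barron and Cover, 1991). Let $\ell(P'')$ be the log-likelihood ratio of $P''$ to $P$ on the remaining $n\asymp n_I$ samples. For each fixed $P''$,
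$$\mathbb E\exp\{\ell(P'')/2+nH^2(P,P'')/2\}\le1.$$
Summing over $\mathcal L$ and using Jensen's inequality gives $\mathbb E[\ell(\hat P)+nH^2(P,\hat P)]\le2\log|\mathcal L|$. Since $\ell(\hat P)\ge\ell(P')$,
$$\mathbb EH^2(P,\hat P)\le\mathrm{KL}(P\|P')+\frac{2\log|\mathcal L|}n\le Ct.\qquad∎$$

### A.5 The upper bounds in Sections 5 and 7

**The pilot.** Partition $\mathcal Y$ into $M$ cells: singletons in the finite case, and equal intervals in the Lipschitz case. A *box* prescribes cells for at most $2d+1$ coordinates. There are at most $(NM+1)^{2d+1}$ boxes. Let $\tilde P\in\mathcal C$ minimize, up to $1/n_I$, the largest deviation between box probabilities and their empirical frequencies.

Suppose that two networks agree within $\gamma$ on all boxes, and let $A$ be the union of their parent sets of $i$. Each box on $A$ has probability at least $(\delta/M)^{2d}$. Given such a box, $M$ times the conditional probability of a cell for $Y_i$ is an average of $k_i$ over the corresponding cells. Therefore
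$$\|P-P'\|_\infty\le CM^{2d+1}\gamma+2L/M,$$
where the last term is absent in the finite case.

By Hoeffding's inequality, the pilot condition of Proposition 4.3 holds in the finite case if $n_I\ge C\tau^{-2}\log(N/t)$. In the Lipschitz case, with $M=\lceil C/\tau\rceil$, it holds if $n_I\ge C\tau^{-4d-4}\log(N/t)$.

In the finite case, integrating the same tail bound gives $\mathbb E\|\tilde P-P\|_\infty^2\le C(\log N)/n_I$. Hence, by (2),
$$\mathbb EH^2(P,\tilde P)\le CN(\log N)/n_I. \tag{10}$$

**Theorem 5.1, upper bound.** There are at most $(N+1)^{dN}$ graphs. Discretizing their probability tables gives $\log|\mathcal N|\le CN(\log N+1/t)$. Let $t$ be a large constant times the third entry of the minimum in the theorem.

If $t>1$, use $H^2\le2$. If $t<1/N$, then $N(\log N)/n_I\le Nt^2\le t$, so (10) gives risk at most $Ct$. Otherwise $\log(N/t)\le2\log N$, and the choice of $t$ ensures
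$$n_I\ge C\max\{t^{-2},\Delta/t\}\log N,\qquad n_O\ge e^{C/t}N\log N.$$
Proposition 4.3 in case (b) then gives risk at most $Ct$. The other two entries of the minimum follow from $H^2\le2$ and (10). ∎

**Theorem 7.1.** Bounded Lipschitz functions on $[0,1]^{d+1}$ have a uniform $\zeta$-net of log-size at most $C\zeta^{-d-1}$ (Kolmogorov and Tikhomirov, 1959). Thus $\log|\mathcal N|\le e^{C/t}N^{d+2}$. Apply Proposition 4.3 in case (a). ∎

**Corollary 7.2.** Put $h=\eta/(2\Lambda)$. Redefine $\hat q(E)$ as the fraction of observational samples with $X\in[x,x+h]$ and $Y\in E$, divided by $\Lambda h$. Then
$$\mathbb E\hat q(E)\le\frac1h\int_x^{x+h}p(E\mid\mathrm{do}(x'))\,dx'\le P(E)+\eta/2,\qquad \mathbb E\hat q(\mathcal Y^N)\ge\alpha.$$
Hoeffding's inequality gives (9) once $n_O\ge Cm^5\log(2|\mathcal N|)$, which only changes the constant in $e^{C/t}$. The rest of the argument uses the observational data only through (9). ∎

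### A.6 The lower bound in Theorem 5.1

Let $\mathcal Y=\{\pm1\}$ and $h=\lfloor(N-1)/2\rfloor$. Name the first $2h+1$ coordinates $y_1,u_1,\dots,u_h,v_1,\dots,v_h$. Take $1\le s\le h$ and $0<\gamma\le1/2$ with $s\gamma^2\le1$. For an injection $\sigma:\{1,\dots,s\}\to\{1,\dots,h\}$, define
$$P_\sigma=\prod_{i\le s}\big(1+\gamma\,g(y_1)\,v_iu_{\sigma(i)}\big).$$
Here either $g\equiv1$, or $g=\mathbf 1\{y_1=1\}$ and $s\le\Delta$. In both cases $P_\sigma\in\mathcal P$ and $\mathrm{KL}(P_\sigma\|\mu^N)\le s\gamma^2$.

There are at least $(h/e)^s$ injections, and at most $2^sh^{s/2}$ differ from a given one in fewer than $s/2$ places. We can therefore choose at least $(\sqrt h/(2e))^s\ge N^{s/4}$ injections that pairwise differ in at least $s/2$ places.

For such a pair, let $T$ count the indices with $u_{\sigma(i)}\ne u_{\sigma'(i)}$, so that $\mathbb ET\ge s/4$. Given $u$ and $y_1=1$, the Hellinger affinity is $(1-\gamma^2)^{T/2}\le1-\gamma^2T/4$. Hence $H^2(P_\sigma,P_{\sigma'})\ge s\gamma^2/16$.

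Choose $q_\sigma\le P_\sigma$ of mass at least $1/4$, and realize it as in Section 4.1. Let $\omega$ bound the relative entropy of its observational law from the one with $q\equiv1/2$, or put $\omega=0$ if $q_\sigma$ does not depend on $\sigma$. For uniform $\sigma$, the information in the data is at most $n_Is\gamma^2+n_O\omega$. Fano's inequality, applied to the nearest candidate to $\hat P$, shows that
$$n_Is\gamma^2+n_O\omega\le\tfrac18s\log N\quad\Longrightarrow\quad\mathcal R\ge s\gamma^2/256. \tag{11}$$
We apply (11) three times.

**A hidden hub.** Take $g=\mathbf 1\{y_1=1\}$, $q_\sigma=\mathbf 1\{y_1=-1\}$, $s=\min\{\Delta,h\}$ and $\gamma^2=\min\{1/(4s),(\log N)/(16n_I)\}$. This gives
$$\mathcal R\ge c\min\{1,\ \Delta(\log N)/n_I\}.$$

**A few hidden edges.** Take $g\equiv1$, $\gamma=\min\{\frac12,\frac14\sqrt{(\log N)/n_I}\}$ and $s=\min\{h,\lfloor1/(2\gamma)\rfloor\}$. Then $P_\sigma\ge1-s\gamma\ge1/2$, so we may take $q_\sigma\equiv1/2$. This gives
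$$\mathcal R\ge c\min\big\{1,\ N(\log N)/n_I,\ \sqrt{(\log N)/n_I}\big\}.$$

**Many weak edges.** Take $g\equiv1$, $s=h$, $q_\sigma=\min\{P_\sigma,1/2\}$ and
$$s\gamma^2=\varepsilon:=\min\left\{\frac{h\log N}{16n_I},\ \frac1{8\log\big(e+16n_O/(h\log N)\big)}\right\}\le\frac18.$$
We have $\log P_\sigma\ge\gamma\sum_iv_iu_{\sigma(i)}-\varepsilon$, and under $\mu^N$ the summands are independent signs. Hoeffding's inequality gives $\mu^N(P_\sigma<1/2)\le\omega:=e^{-1/(8\varepsilon)}$. Thus $\int q_\sigma\ge(1-\omega)/2\ge1/4$, and the observational $\chi^2$-divergence is
$$2\int(q_\sigma-\tfrac12)^2+2\Big(\tfrac12-\int q_\sigma\Big)^2\le\omega.$$
Both terms on the left of (11) are at most $h(\log N)/16$, so $\mathcal R\ge\varepsilon/256$.

The largest of these three lower bounds has the claimed order. ∎

### A.7 Proof of Theorem 6.1

Write $k_i=1+\theta_{i,z}y_i$ with $z=y_{\mathrm{pa}(i)}$ and $|\theta_{i,z}|\le1-\delta$. Then $2^{-d}|\theta-\theta'|^2\le\rho^2\le|\theta-\theta'|^2$. Let $Q=p(\cdot\mid x)\le P/\alpha$, and let $\hat Q$ be its empirical version. Let $\Pi_y$ be the coordinate projection onto the indices $(i,y_{\mathrm{pa}(i)})$.

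We use an integer $r_0\ge2$ and a number $0<\xi\le\Delta^{-1/2}$, both chosen below independently of $N$. For large $C_t$, the following hold with probability at least $1-t$:

- the pilot from half of the trial satisfies $\|\tilde\theta-\theta\|_\infty\le\xi$;
- all marginals of $\hat Q$ on at most $r_0(d+1)$ coordinates are within $N^{-C'}$ of those of $Q$, for any prescribed constant $C'$.

We work on this event, with $C'$ large enough for the three empirical approximations below.

**A reference network.** Define $\theta^0_{i,z}$ by clipping $\mathbb E_{\hat Q}[Y_i\mid Y_{\mathrm{pa}(i)}=z]$, or $0$ if this is undefined, to
$$[\tilde\theta_{i,z}-\xi,\tilde\theta_{i,z}+\xi]\cap[\delta-1,1-\delta].$$
This interval contains $\theta_{i,z}$. Let $R$ be the resulting network and put $b=\theta-\theta^0$, so that $\|b\|_\infty\le2\xi$.

Jensen's and Pinsker's inequalities give
$$\sum_i\mathbb E_Q\big(\mathbb E_Q[Y_i\mid Y_{\mathrm{pa}(i)}]-\theta_{i,Y_{\mathrm{pa}(i)}}\big)^2\le2\,\mathrm{KL}(Q\|P)\le2\log(1/\alpha).$$
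The error of each empirical conditional mean, multiplied by $Q(Y_{\mathrm{pa}(i)}=z)$, is at most $CN^{-C'}$. Clipping decreases the distance to $\theta$. Hence $\mathbb E_Q\langle b,\Pi_Yb\rangle\le C$, and (6) gives $|b|\le B$ for a constant $B\ge1$ independent of $\xi$. Iterated conditioning then gives $\int P^2/R\le e^{B^2/\delta}$.

**Moment arrays.** Put $\phi_{i,z}=\mathbf 1\{y_{\mathrm{pa}(i)}=z\}(y_i-\theta^0_{i,z})$. Let $T_r$ have entries $\mathbb E_Q[\phi_{i_1,z_1}\cdots\phi_{i_r,z_r}]$ for $i_1<\dots<i_r$, and zero otherwise.

Let $F$ be a linear combination of these products with coefficient array $a$. Grouping by the last factor gives $F=\sum\phi_{i,z}F_{i,z}(y_{<i})$. These terms are orthogonal in $L^2(R)$, and $\mathbb E_R\phi_{i,z}^2F_{i,z}^2\le\mathbb E_RF_{i,z}^2$. By induction on $r$, $\mathbb E_RF^2\le|a|^2$. Cauchy–Schwarz gives $|\mathbb E_QF|\le\alpha^{-1}\mathbb E_P|F|\le C|a|$, and hence $|T_r|\le C$ for every $r$.

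For a vector $\beta$, put $G_\beta=\prod_i\big(1+\sum_z\beta_{i,z}\phi_{i,z}\big)$. Since only increasing tuples occur,
$$\mathbb E_QG_\beta=1+\sum_{r\ge1}\langle T_r,\beta^{\otimes r}\rangle,\qquad |\langle T_r,\beta^{\otimes r}\rangle|\le C|\beta|^r/\sqrt{r!}.$$
Set $\kappa'=2^{-d}\kappa$ and $\lambda=4\log(8/\alpha)/(\kappa't)$. Choose $r_0$ so that the terms with $r>r_0$ contribute at most $1/4$ whenever $|\beta|\le\lambda B$.

For $r\le r_0$, the empirical arrays satisfy $|\hat T_r-T_r|\le\xi$. View each $\hat T_r$ as a matrix with rows indexed by $(i_1,z_1)$. Let $V_0$ be spanned by their left singular vectors with singular value above $\xi$. Then $\dim V_0\le Cr_0/\xi^2$. For $\beta\perp V_0$, the $r$th term above is at most $2\xi|\beta|^r$ in absolute value. Thus, for small $\xi$,
$$\beta\perp V_0,\quad|\beta|\le\lambda B\quad\Longrightarrow\quad\mathbb E_QG_\beta\ge1/2. \tag{12}$$

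**Enlarging the subspace.** Let $\Gamma_l$ be the orthogonal projection onto $V_l$. Obtain $V_{l+1}$ by adding to $V_l$:

- the coordinate vectors whose diagonal entry in $\Gamma_l$ exceeds $\xi^2$;
- the eigenvectors of $\mathbb E_{\hat Q}[\Pi_Y\Gamma_l\Pi_Y]$ with eigenvalue above $\xi^2$.

Both matrices have trace at most $\dim V_l$, so $\dim V_{l+1}\le(1+2\xi^{-2})\dim V_l$. The empirical matrix is within $\xi^2$ in operator norm of its version under $Q$, uniformly over projections $\Gamma_l$. Stop at $l_*=\lceil\xi^{-2}\rceil$. The dimension of $V_{l_*}$ is bounded independently of $N$.

**The error $b$ is within $\sqrt t$ of $V_{l_*}$.** By Pythagoras' theorem, some $l<l_*$ has $|(\Gamma_{l+1}-\Gamma_l)b|\le\xi B$. Write
$$b=v+v'+w,\qquad v=\Gamma_lb,\quad|v'|\le\xi B,\quad w=b-\Gamma_{l+1}b.$$
Suppose that $|w|^2>t$. The vector $w$ vanishes on the added coordinates, and every other coordinate of $v$ has size at most $\xi B$. Hence $\|w\|_\infty\le4\xi B$. Moreover,
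$$\mathbb E_Q\langle w,\Pi_Yv\rangle^2\le B^2\,w^\top\mathbb E_Q[\Pi_Y\Gamma_l\Pi_Y]\,w\le2\xi^2B^4,\qquad|\langle w,\Pi_Yv'\rangle|\le\xi B^2.$$
Applying (5) to $F_i=w_{i,y_{\mathrm{pa}(i)}}^2$ gives
$$Q\big(\langle w,\Pi_Yw\rangle\le\kappa't/2\big)\le\alpha^{-1}\exp\{-\kappa't/(64\Delta\xi^2B^2)\}.$$
So the event $E=\{\langle w,\Pi_Yb\rangle<\kappa't/4\}$ has $Q$-probability tending to zero as $\xi\to0$, uniformly in $N$ and the model.

Take $\beta=-\lambda w$. For small $\xi$ we have $\|\beta\|_\infty\le1/2$, so every factor of $G_\beta$ is nonnegative. Under $P$, the $i$th factor has conditional mean $1+\beta_{i,z}b_{i,z}$, where $z=Y_{\mathrm{pa}(i)}$. Iterated conditioning gives
$$\mathbb E_P\big[G_\beta e^{-\langle\beta,\Pi_Yb\rangle}\big]\le1,\qquad\mathbb E_PG_\beta^2\le e^{2|\beta||b|+4|\beta|^2}.$$
Outside $E$ we have $\langle\beta,\Pi_Yb\rangle\le-\log(8/\alpha)$. Using $Q\le P/\alpha$, and Cauchy–Schwarz on $E$, we obtain
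$$\mathbb E_QG_\beta\le\tfrac18+\sqrt{Q(E)/\alpha}\;e^{\lambda B^2+2\lambda^2B^2}<\tfrac12$$
for small $\xi$. This contradicts (12), so $|w|^2\le t$.

**Selection.** Take a $\sqrt t$-net of the ball of radius $B$ in $V_{l_*}$. Add $\theta^0$ to each point and clip its coordinates to $[\delta-1,1-\delta]$. The size of the resulting list is bounded independently of $N$, and it contains a parameter within $2\sqrt t$ of $\theta$. By (2) and the likelihood bound in Appendix A.4, maximum likelihood on the other half of the trial has risk at most $Ct$ when $C_t$ is large.

All arrays have polynomial size. The only spectral computations involve $r_0+l_*$ symmetric matrices of order at most $2^dN$. ∎
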